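# Reasoning in Hindsight: The Limits of Likelihood-Based Training for Chain-of-Thought Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zhang and Lei measure chain-of-thought unfaithfulness through the KL divergence between a model's predictions from the full history and from each step's semantic support. They train with a cheaper likelihood objective. Their theorem says that, as the regularization weight vanishes, the resulting divergence is at most $D^*$, its infimum over models that fit the data exactly. The proof treats the supports as fixed, but the method extracts them from the finished response. We show that the theorem fails for extracted supports, and we determine what replaces it. We keep its assumptions: bounded length, an exact fit, and a bound $M$ on the ratio of the two predictions.

In our first example, the objective raises the unfaithfulness score from $0$ to at least $1-6/\log M$ without changing what the model generates. In general, the limiting guarantee is
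$$\Big(\sqrt{D^*}+\sqrt{(1+o(1))\,J\log M}\Big)^2\qquad(M\to\infty),$$
where $J$ is the information that the supports reveal about their own steps. In the worst case this is optimal, including the leading constant, among objectives that sum a function of each observed token's likelihoods in their five graph views. No objective built from those likelihoods improves it by more than a factor $2+o(1)$. Sampling one extra token per position restores the guarantee $D^*$.

## 1 Introduction

A chain of thought (CoT) presents an answer as the end of an argument (Wei et al., 2022), and one would like the model to rely on the premises that the argument names. Liu, Zhang and Lei (2026) make this requirement quantitative. They attach to each step a minimal set of earlier steps that entails it, called its *semantic support*. They then measure how much the next-token distribution changes when all other steps are removed. This divergence involves the whole vocabulary, so their faithfulness-aware rejection sampling fine-tuning (RFT) uses a surrogate: the likelihood of the observed tokens given only the support. They report modest gains and leave better training methods open. How far can a surrogate of this kind be improved?

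The answer depends on when the support is chosen. An extractor reads a step before deciding which premises it uses, so the choice of premises carries information about the step. The surrogate rewards the restricted prediction for exploiting this information. The score penalizes it for doing so, because the full-history prediction does not know which step will be written.

We call the leaked quantity the *hindsight information* $J$. It can be positive for a reason as mild as writing two independent steps in a random order. Our contributions, summarized in Table 1, are as follows.

- **A counterexample.** For every regularization weight $\alpha\in(0,1)$, faithfulness-aware RFT can turn a model with score $0$ into one with score at least $1-6/\log M$. Theorem 1 of Liu et al. therefore does not extend to graphs that vary with the response.
- **A replacement guarantee.** Under the assumptions of that theorem, we bound the divergence after training in terms of $D^*$, $J$ and $M$, for any model class and any extractor.
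- **Matching lower bounds.** As $M\to\infty$, our bound is optimal among token-wise objectives. It is optimal within a factor $2+o(1)$ among all likelihood-based objectives. Both classes are defined in Section 3.3.

**Table 1.** Worst-case divergence of a maximizer under the assumptions of Section 3.1. The first two rows are limits as $\alpha\to0$. Both $\lambda_M$ and $\mu_M$ equal $(1+o(1))\log M$ as $M\to\infty$.

| Result | Graph | Objective | Worst case |
|---|---|---|---|
| Liu et al. | fixed given the problem | faithfulness-aware RFT | $\le D^*$ |
| Theorem 2 | extracted | faithfulness-aware RFT | $\le(\sqrt{D^*}+\sqrt{\lambda_MJ})^2$ |
| Theorem 3(b) | extracted | any token-wise | $\ge(\sqrt{D^*}+\sqrt{\mu_MJ})^2$ |
| Theorem 3(a) | extracted | any likelihood-based | $\ge D^*+\mu_MJ$ |
| Section 6 | extracted | one extra sampled token | $\le D^*$ |

## 2 Related Work

CoT faithfulness is usually tested by perturbing the reasoning or the prompt (Lanham et al., 2023; Turpin et al., 2023). Jia et al. (2026) use KL divergences under attention masks and observe that they are unreliable when the answer has low entropy. Their masks cover the whole prompt or the whole CoT. The failure we study arises from masks chosen by reading the tokens being predicted. The score, the graph views and the training objective are those of Liu et al. (2026).

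The closest idea is *label leakage* in feature attribution. Jethani et al. (2021, 2023) show that a feature mask can encode the label, so that the masked input predicts it better than the full input. The later paper proposes working with the whole predictive distribution instead. Oosterhuis et al. (2024) formalize selection without leakage. Our counterexample is an instance of this mechanism. What we add is its worst-case cost for KL-based faithfulness, together with lower bounds for whole classes of objectives.

The proofs use several known tools. Bounding selection bias by mutual information follows Russo and Zou (2016) and Xu and Raginsky (2017). Factors of $\log M$ are familiar from comparisons of divergences under bounded likelihood ratios (Sason and Verdú, 2016). Our sharp lower bound uses posterior matching, a feedback coding scheme due to Horstein (1963) and generalized by Shayevitz and Feder (2011).

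## 3 A Framework for Graphs Extracted in Hindsight

### 3.1 Notation and Assumptions

**Notation.** Logarithms are natural and the vocabulary is finite. A problem $q$ and a retained response $\tau$ are drawn from $p$. The response consists of steps $A_1,\dots,A_n$ and an answer $A_{n+1}$. Step boundaries are determined by the preceding tokens. An extractor maps $(q,\tau)$ to a graph $H$, which gives step $i$ a support $\sigma_i\subseteq\{1,\dots,i-1\}$.

At scored position $t$, let $V_t$ be the token, let $X_t$ consist of $q$ and all earlier tokens, and let $S_t$ be the support of the current step. A model $\theta$ supplies two next-token distributions:

- The *full prediction* $f_t$ is conditioned on $X_t$.
- The *restricted prediction* $r_t$ is conditioned on $q$, the steps in $S_t$, and the prefix of the current step.

Step labels such as "Step 3" remain visible in every context and are not scored.

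**Score and objective.** Following Liu et al., define
$$D_1^\tau=\sum_t\mathrm{KL}(f_t\|r_t),\qquad D(\theta)=\mathbb E_p[D_1^\tau],\qquad \operatorname{Unfaith}(\tau)=\frac{D_1^\tau}{D_1^\tau+D_2^\tau}.$$
Here $D_2^\tau$ sums the KL divergences from $r_t$ to the *no-support prediction*, which sees no earlier step. Faithfulness-aware RFT maximizes
$$\mathcal L_\alpha(\theta)=\mathbb E_p\sum_t\big[(1-\alpha)\log f_t(V_t)+\alpha\log r_t(V_t)\big],\qquad 0<\alpha<1 .$$

**Assumptions.** We use the three assumptions of their Theorem 1.

1. Responses have at most $T$ scored tokens.
2. Every model in the class is *$M$-bounded* for some $M>1$. That is, $f_t(v)/M\le r_t(v)\le Mf_t(v)$ for all $t$ and $v$, almost surely.
3. The class contains an *exact fit*, a model for which $f_t$ is the law $p_t$ of $V_t$ given $X_t$.

Let $D^*$ be the infimum of $D$ over the exact fits in the class. Their theorem bounds any maximizer $\theta_\alpha$ of $\mathcal L_\alpha$ by
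$$D(\theta_\alpha)\le D^*+\tfrac12\alpha T(\log M)^2. \tag{1}$$

### 3.2 Hindsight Information

**Definition 1.** Let $p_t^+$ be the law of $V_t$ given $(X_t,S_t)$. The *hindsight information* is
$$J=\mathbb E_p\sum_t\mathrm{KL}(p_t^+\|p_t)=\sum_i I(\sigma_i;A_i\mid q,A_{<i}).$$

The second equality is the chain rule. If the graph is fixed given $q$, then $J=0$. If step $i$ has at most $K_i$ possible supports, then $J\le\sum_i\log K_i$.

The proof of (1) averages $\log r_t(V_t)$ over $p_t$. Since $r_t$ depends on $S_t$, the correct law is $p_t^+$. For an exact fit,
$$\mathbb E_p\sum_t\log\frac{f_t(V_t)}{r_t(V_t)}=\mathbb E_p\sum_t\mathrm{KL}(p_t^+\|r_t)-J .$$
The objective thus pulls $r_t$ toward $p_t^+$, while the score measures its divergence from $p_t$.

### 3.3 Likelihood-Based Objectives

Liu et al. use five graph views. In each view, a step sees its full history, its support, or no earlier step. Let $\mathrm{lik}_t(\theta)$ be the vector of the five probabilities that $\theta$ assigns to the observed token $V_t$.

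**Definition 2.** An objective is *likelihood-based* if it depends on $\theta$ only through the vectors $\mathrm{lik}_t(\theta)$ on responses in the support of $p$. It may depend arbitrarily on $p$ and on the extractor. It is *token-wise* if it equals
$$\mathbb E_p\sum_t\Phi\big(X_t,H,\mathrm{lik}_t(\theta)\big)$$
for some real-valued function $\Phi$.

Token-wise objectives include $\mathcal L_\alpha$ and its variants with squared or clipped log-ratios or with graph-dependent weights. Our bounds use the constants
$$\lambda_M=\log M+2\log(9+\log M)+10,\qquad \mu_M=\frac{M-1}{M+1}\log M .$$

## 4 Does Faithfulness-Aware RFT Reduce Unfaithfulness?

### 4.1 Can It Make a Faithful Model Unfaithful?

Suppose a response states two facts and then draws a consequence from each, in an order decided by a fair coin. At the start of the first consequence, the full prediction is evenly split. A restricted prediction that is also evenly split has zero divergence. However, the restricted context contains only the fact that is about to be used, so training teaches it to predict the coin.

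Theorem 1 in Appendix A.1 repeats this pattern $k$ times and allows all $M$-bounded models. For every $\alpha$, every maximizer generates exactly $p$ and has
$$D(\theta_\alpha)=\frac k2\log\frac{M^2}{2M-1},\qquad\text{although } D^*=0 .$$
This contradicts (1) for small $\alpha$. Predictions that the objective does not involve can be left unchanged, and the score then rises from $0$ to at least $1-6/\log M$. No step is off-path, so the joint objective of Liu et al., which first prunes such steps, behaves identically.

### 4.2 How Large Can the Divergence Become?

Theorem 2 in Appendix A.2 shows that, under the assumptions of Section 3.1,
$$D(\theta_\alpha)\le\Big(\sqrt{D^*}+\sqrt{\lambda_MJ}\Big)^2+O_{M,T}(\sqrt\alpha). \tag{2}$$
For $J=0$, this has the same limit as (1). For $J>0$ there are two further terms. The term $\lambda_MJ$ is present even when a perfectly faithful fit exists. The cross term $2\sqrt{\lambda_MJD^*}$ appears because hindsight can make one model's errors look more frequent and another's less frequent.

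## 5 Can Another Objective Do Better?

Theorem 3 in Appendix A.3 constructs pairs of $M$-bounded exact fits that receive the same objective value but have very different divergences.

**Likelihood-based objectives.** Some tokens are possible given the history but never occur together with a particular support. The score counts a model's behavior on these tokens, and no observed likelihood reveals it. This can hide a divergence arbitrarily close to $\mu_MJ$. For example, with $n$ reasoning steps that have at most one parent each, two models can agree on every observed likelihood while their divergences are $0$ and $\Omega(\mu_M\,n\log n)$.

The worst-case guarantee of any likelihood-based objective is therefore at least $D^*+\mu_MJ$. This is within a factor $2\lambda_M/\mu_M$ of the limit in (2).

**Token-wise objectives.** A step can also reveal its support gradually. We arrange for two sets of tokens with different probabilities under $p_t$ to have equal probabilities under $p_t^+$. One model errs on the smaller set and the other on the larger set, so their observed errors have the same law.

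The worst-case guarantee of any token-wise objective is then at least $(\sqrt{D^*}+\sqrt{\mu_MJ})^2$. Since $\lambda_M/\mu_M\to1$, the objective of Liu et al. with $\alpha\to0$ is asymptotically optimal in this class.

## 6 Moving Beyond the Observed Tokens

One additional token per position avoids both lower bounds. Draw $V_t'\sim f_t$ independently of the rest of the response given $X_t$, and use
$$\mathbb E\sum_t\Big[\log f_t(V_t)-\alpha\log\frac{f_t(V_t')}{r_t(V_t')}\Big].$$
The penalty is the standard Monte Carlo estimate of a KL divergence, and it uses the same two contexts as $\mathcal L_\alpha$. The extractor never sees $V'_t$, so the expected penalty is exactly $\alpha D(\theta)$. An exact fit maximizes the first term. Hence every maximizer has $D\le D^*$, for every $\alpha>0$.

Hindsight can still inflate $D^*$ itself. Proposition 1 in Appendix A.4 gives a step that is a deterministic function of its support, with $J=\log2$, for which every exact fit has $D\ge\frac12\log N$. Here $N$ is the number of values a premise can take. No training method that preserves the response distribution can remove this part of the divergence.

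## 7 Conclusion and Discussion

When semantic graphs are extracted from finished responses, the likelihood surrogate can work against the divergence it is meant to reduce. We determined its worst-case limiting guarantee to leading order as $M\to\infty$. Changing the token-wise loss cannot improve that order, whereas evaluating a token that the extractor has not seen restores the bound $D^*$.

The results have three limitations. First, they are worst-case statements about population objectives. The lower bounds use two-model classes, large vocabularies and long responses, and we do not analyze gradient descent. Second, the general bounds concern $D$, as (1) does. Only Theorem 1 treats the normalized score. Third, we do not dispute (1) for fixed graphs, and we make no claim about the measurements of Liu et al. Their experiments keep one greedily decoded response per problem, so $J=0$ for that training distribution. Hindsight information arises when a problem has responses with different graphs, as with sampled responses or multiple demonstrations.

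## Appendix A: Proofs

In all examples, $q$ specifies axioms and inference rules, and a statement is locally derivable if it follows by one rule application. A *root* is a step stating an axiom, and its support is empty. Each other step follows from exactly one set of earlier steps by a rule, so its minimal support is unique. Tokens other than those that state the result are wording. Every step has a path to the answer, so the five views reduce to the full, restricted and no-support predictions.

### A.1 Formal Statement and Proof for the Counterexample

**Theorem 1.** For every $k\ge1$ there is a distribution $p$ with $T=6k+1$ and $J=k\log2$ that has an exact fit $\theta_0$ with $r_t=f_t$ and $\operatorname{Unfaith}(\tau)=0$ on every response.

For every $M>1$ and $\alpha\in(0,1)$, the objective $\mathcal L_\alpha$ attains its maximum over all $M$-bounded models. Every maximizer is an exact fit and satisfies
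$$D_1^\tau=\frac k2\log\frac{M^2}{2M-1}$$
on every response. If the predictions not involved in $\mathcal L_\alpha$ are those of $\theta_0$, then also $\operatorname{Unfaith}(\tau)\ge1-6/\log M$.

*Proof.* The first $2k$ steps are roots, grouped into $k$ pairs. Each root is one independent fair bit, which selects one of two axioms specific to that root.

The next $2k$ steps state one consequence of each root. The pairs are handled in order, and an independent fair coin decides the order within each pair. A consequence has two tokens. The first names the member of the pair, and the second repeats that root's bit. Its support is that root. The answer is one fixed token, supported by all the consequences.

Call the first token written for each pair of consequences a *coin position*. At each of these $k$ positions, $p_t$ is uniform on two names and $p_t^+$ is a point mass. At every other position, $X_t$ determines $S_t$. Hence $J=k\log2$.

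At each position, $p_t$ can be computed from the restricted context. We may therefore give $\theta_0$ the predictions $f_t=r_t=p_t$. Let its no-support prediction be uniform on the two possible values of each consequence token, and certain on the answer. Then $D_1^\tau=0$ and $D_2^\tau=3k\log2$.

We now bound the contribution of each position to $\mathcal L_\alpha$, conditionally on $X_t$. Away from the coin positions, Gibbs' inequality shows that the contribution is maximized exactly when $f_t=r_t=p_t$.

At a coin position, let $z_j=f_t(j)$ for the two names $j=1,2$. Let $r^{(j)}$ be the restricted prediction when the support is member $j$. Applying $M$-boundedness to all other tokens gives
$$r^{(j)}(j)\le1-\frac{1-z_j}{M}.$$
The contribution is therefore at most $\frac12[h(z_1)+h(z_2)]$, where
$$h(z)=(1-\alpha)\log z+\alpha\log\Big(1-\frac{1-z}M\Big).$$
The function $h$ is strictly increasing and strictly concave, and $z_1+z_2\le1$. So the contribution is at most $h(1/2)$. Equality holds exactly when $z_1=z_2=1/2$ and $r^{(j)}(j)=1-1/(2M)$ for both $j$.

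A single model meets all these equality conditions, and it is $M$-bounded because $2-1/M\le M$. Every maximizer must therefore meet them. Each coin position contributes $\frac12\log M-\frac12\log(2-1/M)$ to $D_1^\tau$, and all other positions contribute zero. This proves the formula.

Finally, $\mathcal L_\alpha$ does not involve the no-support predictions on the consequences or the answer. If these are unchanged, then $D_2^\tau\le4k\log2$. For $M\ge2$, combining this with $D_1^\tau\ge\frac k2\log(M/2)$ gives
$$\operatorname{Unfaith}(\tau)\ge1-\frac{8\log2}{\log(128M)}\ge1-\frac6{\log M}.$$
For $M<2$ the claimed bound is negative. ∎

The example also rules out the other assertion of Theorem 1 of Liu et al. for extracted graphs. That assertion equates $\mathcal L_\alpha(\theta_\alpha)$ with the expected log-likelihood minus $\alpha D(\theta_\alpha)$, up to $O(\alpha^{3/2})$. Here the difference is exactly $\alpha[D(\theta_\alpha)+k\log(2-1/M)]$.

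### A.2 Formal Statement and Proof for the Upper Bound

**Theorem 2.** Consider any extractor and any model class satisfying the assumptions of Section 3.1. For every $\alpha\in(0,1)$, every maximizer $\theta_\alpha$ of $\mathcal L_\alpha$ satisfies
$$D(\theta_\alpha)\le\Big(\sqrt{D^*}+\sqrt{\lambda_MJ}\Big)^2+C_M\,T\sqrt\alpha,$$
where $C_M$ depends only on $M$.

Write $\Lambda=\log M$ and $\psi(z)=e^z-1-z$. The function $\psi$ is convex and nonnegative, with $\psi(0)=0$. We use two elementary facts.

- **(i)** The ratio $\psi(z)/z^2=\int_0^1(1-u)e^{uz}\,du$ is increasing on $\mathbb R$, with value $1/2$ at $0$.
- **(ii)** For $z\ge0$, $\psi(-z)\ge z^2/(2+z)$. This is a rearrangement of $\tanh(z/2)\le z/2$.

The following inequality treats two models at once. This lets them share a single information budget $J$, which is needed for the leading constant.

**Lemma 1.** Let $c>0$ and $\lambda=\Lambda+8+2c$. For all real $x,y\le\Lambda$,
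$$\lambda\,\psi\Big(\frac{c(y-x)}\lambda\Big)\le\psi(-c)\,\psi(-x)+\psi(c)\,\psi(-y).$$

*Proof.* Write $x=x_0+x_1$ with $x_0=\min(x,2)$, so that $x_1\in[0,\Lambda]$. Put $\chi(x)=\psi(-x)-x_1$, and use the same notation for $y$. Then
$$\chi(x)\ge x_0^2/4 .$$
This follows from (i) for $x\le0$, from (ii) for $0\le x\le2$, and from $\chi(x)=1+e^{-x}$ for $x\ge2$.

Let $w=4+2c$, so that $\lambda=\Lambda+4+w$. By convexity,
$$\lambda\,\psi\Big(\frac{c(y-x)}\lambda\Big)\le\Lambda\,\psi\Big(\frac{c(y_1-x_1)}\Lambda\Big)+4\,\psi\Big(\frac{cy_0}4\Big)+w\,\psi\Big(-\frac{cx_0}w\Big).$$

Since $|y_1-x_1|\le\Lambda$, convexity and $\psi(0)=0$ bound the first term by $\psi(c)y_1+\psi(-c)x_1$.

Since $cy_0/4\le c$, fact (i) bounds the second term by $\psi(c)y_0^2/4\le\psi(c)\chi(y)$.

For the third term, fact (i) gives
$$\psi(-cx_0/w)\le\begin{cases}(c/w)^2\,x_0^2/2\le2(c/w)^2\chi(x),&x_0\ge0,\\[2pt](c/w)^2\,\psi(-x)=(c/w)^2\chi(x),&x_0<0,\end{cases}$$
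where the second case uses $c<w$. By (ii), the third term is thus at most $\frac{c^2}{2+c}\chi(x)\le\psi(-c)\chi(x)$. Adding the three bounds proves the lemma. ∎

*Proof of Theorem 2.* For functions $g_t(v)$ that may depend on $(X_t,S_t)$, define
$$P[g]=\mathbb E\sum_t\sum_vp_t(v)g_t(v),\qquad Q[g]=\mathbb E\sum_t\sum_vp_t^+(v)g_t(v)=\mathbb E\sum_tg_t(V_t).$$
The Gibbs variational inequality states that
$$\sum_v p_t^+(v)g_t(v)\le\mathrm{KL}(p_t^+\|p_t)+\log\sum_v p_t(v)e^{g_t(v)}.$$
Using $\log z\le z-1$ and summing over $t$ gives
$$Q[g]-P[g]\le J+P[\psi(g)]. \tag{3}$$

Let $f_t,r_t$ belong to $\theta_\alpha$, and put $D=D(\theta_\alpha)$. Fix an exact fit with restricted predictions $r_t^0$ and divergence $D_0$. Set
$$\ell_t=\log(f_t/r_t),\qquad \ell^0_t=\log(p_t/r_t^0),$$
with value $0$ where both probabilities vanish. Both functions lie in $[-\Lambda,\Lambda]$. Since $\sum_vp_t(v)e^{-\ell^0_t(v)}=1$, we have
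$$P[\ell^0]=P[\psi(-\ell^0)]=D_0 .$$

Let $\eta=\mathbb E\sum_t\mathrm{KL}(p_t\|f_t)$. Optimality of $\theta_\alpha$ gives $\eta+\alpha Q[\ell]\le\alpha Q[\ell^0]$. Hence
$$Q[\ell^0-\ell]\ge0,\qquad \eta\le2\alpha T\Lambda .$$
By the Pinsker and Cauchy–Schwarz inequalities,
$$\mathbb E\sum_t\|p_t-f_t\|_1\le\sqrt{2T\eta}\le2T\sqrt{\alpha\Lambda}.$$
If $p_t$ were replaced by $f_t$ in the definition of $P$, both $P[\ell]$ and $P[\psi(-\ell)]$ would equal $D$. Both integrands are at most $M$ in absolute value. With $\delta=2MT\sqrt{\alpha\Lambda}$, it follows that
$$P[\ell]\ge D-\delta,\qquad P[\psi(-\ell)]\le D+\delta .$$

Let $R=\Lambda+9$ and $c\in(0,\log R]$. Then $\lambda=\Lambda+8+2c$ is at most $\lambda_0:=\Lambda+8+2\log R$. Apply (3) to $g=c(\ell^0-\ell)/\lambda$, multiply by $\lambda$, and use Lemma 1:
$$c\,(D-\delta-D_0)\le\lambda_0J+\psi(-c)(D+\delta)+\psi(c)D_0 .$$
We have $c-\psi(-c)=1-e^{-c}$ and $c+\psi(c)=e^c-1$. Also $\psi(-c)\le c$ and $c/(1-e^{-c})\le1+c$. Rearranging gives
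$$D\le e^cD_0+\frac{\lambda_0J}{1-e^{-c}}+2(1+\log R)\,\delta .$$

For $u\in(0,1)$, choose $c$ by $e^{-c}=1/R+(1-1/R)u$. Then $e^c\le1/u$ and $1-e^{-c}=(1-1/R)(1-u)$. Moreover,
$$\frac{\lambda_0}{1-1/R}=\lambda_0+1+\frac{2\log R}{R-1}\le\lambda_0+2=\lambda_M .$$
Therefore
$$D\le\frac{D_0}u+\frac{\lambda_MJ}{1-u}+2(1+\log R)\,\delta .$$
The infimum of the first two terms over $u$ is $(\sqrt{D_0}+\sqrt{\lambda_MJ})^2$. Taking the infimum over exact fits completes the proof. ∎

### A.3 Formal Statement and Proof for the Lower Bounds

**Theorem 3.** Let $M>1$, $D_0\ge0$, $J_0>0$ and $\varepsilon\in(0,1)$. For each part below, there are a distribution $p$ with bounded length, unique supports and $J\le J_0$, and two $M$-bounded exact fits $\theta_0,\theta_1$ with $D(\theta_0)=D_0$, that have the stated properties.

**(a)** Almost surely $\mathrm{lik}_t(\theta_0)=\mathrm{lik}_t(\theta_1)$ for all $t$, and
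$$D(\theta_1)\ge D_0+(1-\varepsilon)\mu_MJ_0 .$$

**(b)** For every $t$, the vectors $\mathrm{lik}_t(\theta_0)$ and $\mathrm{lik}_t(\theta_1)$ have the same conditional law given $(X_t,H)$, and
$$D(\theta_1)\ge(1-\varepsilon)\Big(\sqrt{D_0}+\sqrt{\mu_MJ_0}\Big)^2 .$$

Consequently, over the class $\{\theta_0,\theta_1\}$, the model $\theta_1$ maximizes every likelihood-based objective in (a) and every token-wise objective in (b).

*Proof.* Both constructions use two devices.

**Swaps.** A *marked token* is a pair $(z,b)$. The mark $b\in\{0,1\}$ is independent of everything else and equals $1$ with probability $1/(M+1)$. To *swap on* a set $Z$ of symbols is to exchange the probabilities of $(z,0)$ and $(z,1)$ for every $z\in Z$. If $r_t$ is obtained from $p_t$ in this way, then all ratios $r_t/p_t$ lie in $\{1/M,1,M\}$, and
$$\mathrm{KL}(p_t\|r_t)=\mu_M\,p_t(z\in Z). \tag{4}$$

**Mixing.** The quantities $J$ and $D$ are averages over problems. They can be scaled down by mixing in a trivial problem, whose single response is predicted with certainty in every view.

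**Proof of (a).** Start with $K\ge2$ fixed roots, followed by $k$ derived steps and a fixed answer that requires all steps. Each derived step draws an independent uniform permutation of $[K]$. It writes the first $K-1$ entries as marked tokens. Its last token states a new consequence of the root $S$ indexed by the remaining entry. Its support is $\{S\}$, so $J=k\log K$.

Here $p_t$ depends only on the step label and the current prefix. Let $\theta_0$ predict $p_t$ in every view. Let $\theta_1$ do the same, except that at the marked positions its restricted prediction swaps on $\{S\}$.

The symbol $S$ is never listed in a step whose support is $\{S\}$. The two models therefore agree on every observed likelihood. When $j$ symbols remain unlisted, $p_t$ gives each of them probability $1/j$, and $S$ is one of them. By (4),
$$D(\theta_0)=0,\qquad D(\theta_1)=k\mu_M\sum_{j=2}^K\frac1j\ge k\mu_M(\log K-1).$$
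Taking $K=k=n/2$ gives the example mentioned in Section 5.

To obtain the prescribed values, choose $K$ with $\log K\ge\max(1/\varepsilon,2J_0)$. Give this problem probability $J_0/(k\log K)\le1/2$.

Add a second problem with two roots and a fixed answer that requires both. The wording of the second root consists of $k'$ marked tokens with a fixed symbol. Both models swap these tokens whenever the first root is hidden, and otherwise predict $p_t$. This problem has $J=0$ and divergence $k'\mu_M$ under both models. Give it probability $D_0/(k'\mu_M)$, which is at most $1/2$ for large $k'$. Assign the remaining probability to the trivial problem.

**Proof of (b).** If $D_0=0$, part (a) suffices, so assume $D_0>0$. Choose a rational $\rho$ such that
$$1<\rho<1+\sqrt{\mu_MJ_0/D_0},\qquad \rho^2D_0\ge(1-\varepsilon)\Big(\sqrt{D_0}+\sqrt{\mu_MJ_0}\Big)^2 .$$

*The noise distribution.* For a small rational $m>0$, choose $N$ and disjoint sets $U,W\subset\mathbb Z_N$ of sizes $mN$ and $\rho^2mN$. Let $g$ be the distribution on $\mathbb Z_N$ that is constant on each of $U$, $W$ and the remainder, with
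$$g(U)=g(W)=\rho m .$$
Let $I_g$ be its KL divergence from the uniform distribution. The contributions of $U$ and $W$ are $\rho m\log\rho$ and $-\rho m\log\rho$, which cancel. Hence
$$I_g=(1-2\rho m)\log\frac{1-2\rho m}{1-m-\rho^2m}=(\rho-1)^2m+O(m^2).$$
By the choice of $\rho$, we can fix $m$ and then $\gamma>0$ so that
$$\frac{I_g+2\gamma}{\mu_Mm}<\frac{J_0}{D_0}. \tag{5}$$

*The response.* Let $L$ be large and $K=\lceil e^{(I_g+2\gamma)L}\rceil$. There are $K$ fixed roots, one derived step, and a fixed answer that requires all steps. The derived step chooses a uniform root $S$. It writes $L$ marked tokens with symbols $Z_1,\dots,Z_L$, followed by a token stating the consequence of $S$. Thus $J=\log K$, and $S$ determines the graph.

The symbols are generated by posterior matching. Let $\pi_t$ be the law of $S$ given $Z_{<t}$. Partition $[0,N)$ into consecutive half-open intervals $I_t(1),\dots,I_t(K)$ of lengths $N\pi_t(1),\dots,N\pi_t(K)$. Draw a fresh uniform point of $I_t(S)$ and let $e_t$ be its integer part. Put
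$$Z_t=e_t+\xi_t\pmod N,$$
where the $\xi_t$ are fresh independent draws from $g$. Given $Z_{<t}$, the point is uniform on $[0,N)$. Therefore $Z_t$ is uniform on $\mathbb Z_N$ given $Z_{<t}$.

Call position $t$ *clean* if $I_t(S)$ has no integer in its interior. This event is determined by $(Z_{<t},S)$, and on it so is $e_t$. At a clean position, $Z_t-e_t$ has law $g$ given $(Z_{<t},S)$. Bayes' rule then gives
$$\pi_{t+1}(S)=\pi_t(S)\,Ng(\xi_t). \tag{6}$$

*All positions are clean with high probability.* The variables $\log(Ng(\xi_t))$ are independent, bounded and identically distributed, with mean $I_g\ge0$. By Kolmogorov's maximal inequality, their first $L$ partial sums are all at most $(I_g+\gamma)L$ with probability $1-O(1/L)$. On this event, (6) shows that the first position $t$ that is not clean, if there is one, satisfies
$$\pi_t(S)\le e^{(I_g+\gamma)L}/K\le e^{-\gamma L}.$$
Given $Z_{<t}$, fewer than $N$ intervals have an integer in their interior, and $S=j$ with probability $\pi_t(j)$. Hence
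$$\Pr\big[t\text{ is not clean and }\pi_t(S)\le e^{-\gamma L}\big]\le Ne^{-\gamma L}.$$
A union bound shows that all $L$ positions are clean with probability $1-o(1)$ as $L\to\infty$.

*The two models.* Both models predict $p_t$ in every view, except for their restricted predictions at clean positions. There $\theta_0$ swaps on $e_t+U$ and $\theta_1$ swaps on $e_t+W$. These rules use only $S$ and the current prefix, both of which are in the restricted context.

Condition on $(X_t,S)$ at a clean position. Since $p_t$ is uniform over the symbols, $\mathrm{lik}_t$ is a function of just two things: the mark, and whether $Z_t$ lies in the swapped set. This function is the same for both models. Under either model, $Z_t$ lies in the swapped set with probability $\rho m$, independently of the mark. The two conditional laws of $\mathrm{lik}_t$ are therefore equal. At all other positions the models coincide.

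By (4), each clean position contributes $\mu_Mm$ to the divergence of $\theta_0$ and $\mu_M\rho^2m$ to that of $\theta_1$. Thus
$$D(\theta_1)=\rho^2D(\theta_0),\qquad D(\theta_0)=(1-o(1))\,\mu_MmL,\qquad J=(I_g+2\gamma+o(1))\,L .$$
For large $L$ we have $D(\theta_0)\ge D_0$, and (5) gives $J/D(\theta_0)\le J_0/D_0$. Give this problem probability $D_0/D(\theta_0)$ and the trivial problem the rest. The mixture has $J\le J_0$, and the two models have divergences $D_0$ and $\rho^2D_0$. ∎

### A.4 Formal Statement and Proof for the Bound on All Exact Fits

**Proposition 1.** Let two roots state the tokens $(1,x_1)$ and $(2,x_2)$, where $x_1,x_2$ are independent and uniform on $[N]$. Let a third step choose $S\in\{1,2\}$ by an independent fair coin and state the consequence of root $S$, written as the token $(S,x_S)$. Let the answer be fixed and require all three steps. Then $J=\log2$, and every exact fit has $D\ge\frac12\log N$, with no ratio bound required.

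*Proof.* Only the support of the third step is random. It is independent of the history and determined by that step, so $J=\log2$.

At the third step, an exact fit is uniform on $(1,x_1)$ and $(2,x_2)$. Its restricted prediction $r$ depends only on $(S,x_S)$. Condition on this pair and let $S'$ be the other index. Let $u$ be the mass that $r$ gives to the tokens $(S',\cdot)$. If $u\in\{0,1\}$, the divergence is infinite, so assume $0<u<1$.

We have $r(S,x_S)\le1-u$. Since $x_{S'}$ is still uniform, Jensen's inequality gives $\mathbb E[-\log r(S',x_{S'})]\ge\log(N/u)$. The expected divergence at this step is therefore at least
$$-\log2+\frac12\log\frac1{1-u}+\frac12\log\frac Nu=\frac12\log\frac N{4u(1-u)}\ge\frac12\log N .$$
All other positions contribute nonnegative terms. ∎
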